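# A Linear-Algebra Proof of the Distance Bound for Traces of One-Point Algebraic Geometric Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Codes with large minimum distance yield sensing matrices with low coherence. Abin, Shahrivari and Amini obtain such codes as traces of the algebraic geometric codes attached to a divisor $rP_\infty$, where $P_\infty$ is rational and $r\ge1$. Their distance bound rests on two quoted theorems: the genus formula for Artin–Schreier extensions and the Hasse–Weil–Serre bound. We prove the same distance bound, with the same constants, without assuming either theorem. Besides basic algebra, we use only the Riemann–Roch theorem and the rationality and functional equation of the zeta function, which are classical consequences of it. Each quoted theorem is replaced by a dimension count. The main count lets functions act as matrices on a Riemann–Roch space and uses the nondegeneracy of the pairing $\operatorname{tr}(AB)$. It needs neither the auxiliary function nor the Galois closure of the Stepanov–Bombieri method. The coherence bound follows in a few lines, and is smaller than the original by a factor $p/2$ in characteristic $p$.

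**Keywords:** Algebraic geometric code, coherence, Hasse–Weil–Serre bound, trace code, trace pairing.

---

## 1. Introduction

In compressed sensing, a sparse vector $\mathbf x$ has to be recovered from a short list of measurements $\mathbf y=\mathbf\Phi\mathbf x$. If the columns $\boldsymbol\phi_i$ of $\mathbf\Phi$ have unit norm, a convenient measure of the quality of $\mathbf\Phi$ is its coherence

$$\mu(\mathbf\Phi)=\max_{i\ne j}|\langle\boldsymbol\phi_i,\boldsymbol\phi_j\rangle| .$$

The smaller the coherence, the more nonzero entries of $\mathbf x$ are guaranteed to be recoverable [1]. Explicit matrices of low coherence have been built from polynomials [2], $p$-ary block codes [3] and algebraic curves [4]. Abin, Shahrivari and Amini [5] use traces of algebraic geometric (AG) codes. Their main result [5, Theorem 3] bounds the minimum distance of these codes, and their coherence estimate [5, Theorem 4] is deduced from it.

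Bounds of this type go back to Carlitz and Uchiyama [6]. Bombieri [7] estimated exponential sums on general curves, and such estimates were applied to codes in [8, 9]. The genus zero case is treated in [10, Chapter 9]. Recent work gives bounds for curves of large genus under additional hypotheses [11], and polynomial-method proofs of approximate bounds on the line [12].

The proof in [5] follows the standard route. The zeros of a codeword give rational points on an Artin–Schreier curve. The genus of that curve comes from the theory of wild ramification, and the number of its points is limited by Serre's refinement [13] of the Riemann hypothesis for curves. Nearly all of the difficulty lies in the Riemann hypothesis. Weil's proofs and their descendants use Jacobians or intersection theory on a surface; see [14]. The simplest proof known to us is Bombieri's version [15] of Stepanov's method [16]. It first obtains an upper bound for the number of points from an auxiliary function with zeros of high order. It then obtains a lower bound by passing to a Galois closure and applying the upper bound to every twist of the Frobenius map. The method of Stöhr and Voloch [17] also produces upper bounds. The recent short proof of Deligne's theorem described in [18] relies on $\ell$-adic cohomology.

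### 1.1. Road-map

We keep the passage from a codeword to an Artin–Schreier curve and replace the two theorems applied to that curve. The main point is that the lower bound for the number of points can be proved directly, and this bound alone implies the Riemann hypothesis.

To count points over $\mathbb F_{s^2}$, we embed a space of functions as a subspace of codimension $O(s)$ in an algebra of matrices of size about $s\times s$. A function that vanishes at all affine $\mathbb F_{s^2}$-points turns out to be orthogonal to this whole subspace under $\operatorname{tr}(AB)$. Such functions therefore form a space of dimension $O(s)$, so there are at least $s^2-O(s)$ points.

| Task | Standard route | This paper |
|---|---|---|
| Genus of the extension | Local reduction of the equation, different exponent, Hurwitz formula | One inclusion of Riemann–Roch spaces |
| Upper bound over $\mathbb F_{s^2}$ | Auxiliary function with zeros of high order | Not needed |
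| Lower bound over $\mathbb F_{s^2}$ | Galois closure and an upper bound for every twist | One orthogonal complement |
| Exact constant | Zeta function, power sums, Serre's argument | The same |

Our text is longer than Appendix C of [5] because it proves what that appendix quotes. A reader who accepts the Serre bound, as [5] does, needs only our short Appendices B and C.

Several ingredients are borrowed. The operator of Lemma 1 is a Cartier-type operator. Its contraction property and the calculus of its traces come from the elementary theory of the trace formula modulo $p$, as developed by Anderson [19]; see also [20]. The use of pole orders that are distinct modulo $s$ is taken from [15]. The power-sum argument is classical, and the argument that produces $\lfloor2\sqrt q\rfloor$ is Serre's [13]. Bounding a genus by counting functions is the method behind Castelnuovo's inequality [10, Section 3.11]. The step that we believe to be new is the use of the trace pairing to bound the number of points from below (Lemma 2).

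### 1.2. Outline

Section 2 lists the facts that we assume and recalls the construction of the matrices. Section 3 states the distance bound and derives the coherence bound from it. Appendix A bounds the number of rational points, Appendix B bounds the genus, and Appendix C combines the two.

## 2. Preliminaries

Let $p$ be a prime and $q=p^{\widetilde m}$. A *curve* is smooth, projective and absolutely irreducible over $\mathbb F_q$; a plane equation stands for its nonsingular model. We write $\nu_P$ for the valuation at a point $P$ and $\mathcal L(A)$ for the Riemann–Roch space of a divisor $A$.

Let $\mathcal Y$ be a curve of genus $\gamma$ with function field $K$, and let $N_k(\mathcal Y)$ be the number of its $\mathbb F_{q^k}$-points. We use three textbook facts.

**(F1) Riemann–Roch** [10, Chapter 1]. For every divisor $A$ we have $\dim\mathcal L(A)\ge\deg A+1-\gamma$, with equality if $\deg A\ge2\gamma-1$.

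**(F2) Basic structure.** If $s$ is a power of $p$, the subfield $K^s$ of $s$-th powers satisfies $[K:K^s]=s$ [10, Section 3.10]. Removing a point from $\mathcal Y$ leaves an affine curve, whose coordinate ring is a finitely generated $\mathbb F_q$-algebra with fraction field $K$.

**(F3) Rationality and functional equation** (F. K. Schmidt; [10, Theorem 5.1.15 and Corollary 5.1.16]). There are $\alpha_1,\dots,\alpha_{2\gamma}\in\mathbb C$ with $\prod_i(T-\alpha_i)\in\mathbb Z[T]$ and $\alpha_i\alpha_{\gamma+i}=q$ for $1\le i\le\gamma$, such that

$$N_k(\mathcal Y)=q^k+1-\sum_{i=1}^{2\gamma}\alpha_i^k\qquad(k\ge1).$$

Fact (F3) is a consequence of the Riemann–Roch theorem. It includes no estimate for $|\alpha_i|$.

Let $\operatorname{Tr}:\mathbb F_q\to\mathbb F_p$ be the field trace. For $a\in\mathbb F_q$, the polynomial $T^p-T-a$ has $p$ simple roots in $\mathbb F_q$ if $\operatorname{Tr}a=0$, and has none otherwise. Over any field of characteristic $p$, a polynomial of this form either has a root or is irreducible. The trace of a linear map is denoted by $\operatorname{tr}$.

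Let $P_1,\dots,P_{\widetilde n},P_\infty$ be distinct rational points of a curve $\mathcal X$. Put $D=P_1+\dots+P_{\widetilde n}$ and $G=rP_\infty$. The associated AG code is

$$\mathcal C(D,G)=\big\{(f(P_1),\dots,f(P_{\widetilde n})) : f\in\mathcal L(G)\big\}.$$

Applying $\operatorname{Tr}$ to every coordinate gives the $\mathbb F_p$-linear code $\operatorname{Tr}(\mathcal C(D,G))$. For $r\ge0$ it contains the all-one word $\mathbf 1$, since $\mathcal L(G)$ contains the constants and $\operatorname{Tr}$ is onto.

### 2.1. Matrix Design

**Design 1** ([3, 5]). Take a linear code in $\mathbb F_p^{\widetilde n}$ of dimension $\kappa$ that contains $\mathbf 1$, and put $\omega=e^{2\pi\mathrm i/p}$. Choose one word $(c_1,\dots,c_{\widetilde n})$ from each coset of $\mathbb F_p\mathbf 1$ in the code. The $p^{\kappa-1}$ vectors $\widetilde n^{-1/2}(\omega^{c_1},\dots,\omega^{c_{\widetilde n}})^{\mathsf T}$ are the columns of $\mathbf\Phi$.

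## 3. Main Contribution

Our contribution is a new proof of the following result, which is Theorem 3 of [5].

**Theorem 1.** *Let $\mathcal X$ be a curve of genus $g$ over $\mathbb F_q$, with distinct rational points $P_1,\dots,P_{\widetilde n},P_\infty$. Let $D=P_1+\dots+P_{\widetilde n}$ and $G=rP_\infty$ with $r\ge1$, and put*

$$g_\alpha=pg+\frac{(p-1)(r-1)}2,\qquad B=q+1+g_\alpha\lfloor2\sqrt q\rfloor .$$

*Then*

$$d_{\min}\big(\operatorname{Tr}(\mathcal C(D,G))\big)\ge\widetilde n-\frac Bp. \tag{1}$$

The proof occupies Appendices A–C. We first draw the consequence for matrices.

**Theorem 2.** *In the setting of Theorem 1, let $\mathbf\Phi$ be obtained from $\operatorname{Tr}(\mathcal C(D,G))$ by Design 1. If $\mathbf\Phi$ has at least two columns, then*

$$\mu(\mathbf\Phi)\le\frac{B-\widetilde n}{\widetilde n}. \tag{2}$$

*If evaluation at $P_1,\dots,P_{\widetilde n}$ is injective on $\mathcal L(G)$, as it is when $r<\widetilde n$, then $\mathbf\Phi$ has at least $p^{r-g}$ columns.*

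*Proof.* Two distinct columns come from words whose difference $\mathbf c$ is not constant. For $a\in\mathbb F_p$, let $n_a$ be the number of coordinates of $\mathbf c$ equal to $a$. Theorem 1, applied to the nonzero word $\mathbf c-a\mathbf 1$, gives $n_a\le B/p$. Since $\sum_a\omega^a=0$, the inner product of the two columns has modulus

$$\frac1{\widetilde n}\Big|\sum_a n_a\omega^a\Big|=\frac1{\widetilde n}\Big|\sum_a\Big(\frac Bp-n_a\Big)\omega^a\Big|\le\frac1{\widetilde n}\sum_a\Big(\frac Bp-n_a\Big)=\frac{B-\widetilde n}{\widetilde n}.$$

For the second claim, let $(\theta_j)$ and $(\theta_j^*)$ be trace-dual bases of $\mathbb F_q$ over $\mathbb F_p$. Every $\mathbf c\in\mathcal C(D,G)$ equals $\sum_j\theta_j^*\operatorname{Tr}(\theta_j\mathbf c)$, so it lies in the $\mathbb F_q$-span of the trace code. By injectivity and (F1), the dimension of the trace code is therefore at least $\dim\mathcal L(G)\ge r+1-g$. □

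The coherence bound of [5, Theorem 4] is $p/2$ times the right side of (2), so it follows from Theorem 2.

**Remark 1.** Two hypotheses that are tacit in [5] are explicit above, and neither can simply be dropped. For $r=0$ the trace code is the repetition code, so (1) holds exactly when $B\ge0$; for $g=0$ and $q=5$ one has $B=-2$. Injectivity enters [5] through the equality $\dim\mathcal C(D,G)=\dim\mathcal L(G)$. Without it the column count fails for large $r$, because there are never more than $p^{\widetilde n-1}$ columns. The hypothesis $r\ge2g-1$ of [5, Theorem 4] is not needed.

### 3.1. Examples

**Genus Zero Curves**

**Example 1.** Let $q$ be a square, let $\mathcal X$ be the projective line, and evaluate at all $q$ affine points. For $1\le r<q$, Theorem 2 gives a matrix with $q$ rows, at least $p^r$ columns, and

$$\mu(\mathbf\Phi)\le\frac{1+(p-1)(r-1)\sqrt q}{q}.$$

**Example 2.** The line also shows how functions become matrices in Appendix A. Let $s$ be a power of $q$. Define a linear map $\varphi$ on $\mathbb F_q[x]$ by $\varphi(x^n)=x^{n/s}$ if $s\mid n$, and $\varphi(x^n)=0$ otherwise. Let a polynomial $u$ act by $v\mapsto\varphi(uv)$. If $0\le i,j<s$ and $si\ge j$, then $u=x^{si-j}$ sends $x^j$ to $x^i$ and kills the other monomials of degree less than $s$. These functions thus give all but $s-1$ of the $s^2$ matrix units.

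## 4. Conclusion

We have proved the distance bound of [5] for traces of one-point AG codes with $r\ge1$, in every characteristic and genus, and have deduced the coherence bound from it. Given Riemann–Roch and the formal properties of the zeta function, the proof consists of two dimension counts and the classical passage from power sums to Serre's constant. One of the counts gives the Riemann hypothesis for a curve with a rational point while working only with functions on that curve.

## Appendix A. Number of Rational Points

**Theorem 3** (Serre's upper bound). *Every curve $\mathcal Y$ of genus $\gamma$ over $\mathbb F_q$ satisfies*

$$N_1(\mathcal Y)\le q+1+\gamma\lfloor2\sqrt q\rfloor .$$

We may assume that $\mathcal Y$ has a rational point $Q$. Let $K$ be the function field of $\mathcal Y$, and let $\delta=-\nu_Q$ be the pole order at $Q$, with $\delta(0)=-\infty$. Put $R_d=\mathcal L(dQ)$. Then $R=\bigcup_dR_d$ is the coordinate ring of $\mathcal Y\setminus\{Q\}$.

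Let $s$ be a power of $q$. We use the following observation twice.

> $(*)$ Any $s$ nonzero functions whose values of $\delta$ are distinct modulo $s$ form a basis of $K$ over $K^s$.

Indeed, the nonzero terms of a $K^s$-linear combination of these functions have distinct values of $\delta$, so $\delta$ of the sum is the largest of those values. The functions are therefore independent, and $[K:K^s]=s$ by (F2).

**Lemma 1.** *There is an integer $c\ge0$ such that, for every $s=q^k$ with $k\ge1$, some surjective $\mathbb F_q$-linear map $\varphi:K\to K$ satisfies*

$$\varphi(R)\subseteq R,\qquad\varphi(a^sh)=a\,\varphi(h),\qquad\delta(\varphi(h))\le\frac{\delta(h)}s+c\qquad(a,h\in K).$$

*Proof.* Choose $t$ with $\nu_Q(t)=1$. By $(*)$ and its proof, each $h\in K$ has a unique expansion $h=\sum_{j=0}^{q-1}t^jh_j^q$, and $\delta(h_0)\le\delta(h)/q$. The map $\pi(h)=h_0$ is $\mathbb F_q$-linear and onto, and $\pi(a^qh)=a\pi(h)$.

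The ring $R$ is spanned over $R^q$ by finitely many elements $b$, namely the monomials with exponents below $q$ in a finite set of algebra generators. Choose a common denominator $0\ne e\in R$ for the elements $\pi(b)$, and put $\psi(h)=e\,\pi(h)$. Then $\psi$ is onto, and

$$\psi(R)\subseteq R,\qquad\psi(a^qh)=a\,\psi(h),\qquad\delta(\psi(h))\le\frac{\delta(h)}q+\delta(e).$$

Take $\varphi$ to be the $k$-fold iterate of $\psi$. Since $\delta(e)\ge0$ and $1+q^{-1}+q^{-2}+\dots\le2$, the constant $c=2\delta(e)$ works for every $k$. □

**Lemma 2.** *There is a constant $C$ such that $N_{2k}(\mathcal Y)\ge q^{2k}-Cq^k$ for all $k\ge1$.*

*Proof.* Put $s=q^k$, and let $I$ be the ideal of $R$ generated by all $a^{s^2}-a$ with $a\in R$. The algebra $R/I$ is finitely generated and satisfies $a^{s^2}=a$ identically. It is therefore finite and reduced, and is a product of subfields of $\mathbb F_{s^2}$. So its dimension over $\mathbb F_q$ equals the number of its $\mathbb F_q$-algebra homomorphisms to $\mathbb F_{s^2}$. Every homomorphism $R\to\mathbb F_{s^2}$ kills $I$, whence

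$$\dim R/I=N_{2k}(\mathcal Y)-1. \tag{A.1}$$

*Step 1: functions as matrices.* Take $c$ and $\varphi$ from Lemma 1, and put

$$U=R_{s(s-c-1)},\qquad V=R_{s+2\gamma},\qquad T_u(v)=\varphi(uv)\quad(u\in U,\ v\in R).$$

Then $\delta(T_uv)\le s-1+\delta(v)/s$. Hence

$$T_u(R_s)\subseteq R_s,\qquad T_u(R_d)\subseteq R_{d-1}\quad\text{for }d>s. \tag{A.2}$$

In particular $T_u$ preserves $V$.

The linear map $U\to\operatorname{End}(V)$, $u\mapsto T_u|_V$, is injective. Indeed, by (F1) the space $V$ contains functions of pole orders $2\gamma+1,\dots,2\gamma+s$, so by $(*)$ it spans $K$ over $K^s$. If $T_u$ vanishes on $V$, then $\varphi(ua^sv)=a\,T_u(v)=0$ for all $a\in K$ and $v\in V$, and so $\varphi(uK)=0$. As $\varphi$ is onto, this forces $u=0$.

*Step 2: orthogonality.* We claim that

$$\operatorname{tr}(T_uT_w\mid V)=0\qquad\text{for all }u\in U,\ w\in U\cap I. \tag{A.3}$$

We have $T_uT_w(v)=\varphi(u\,\varphi(wv))=\varphi^2(u^sw\,v)$, where $\varphi^2=\varphi\circ\varphi$. Write the element $u^sw$ of $I$ as a finite sum $\sum_i(a_i^{s^2}-a_i)b_i$ with $a_i,b_i\in R$. Define operators on $R$ by $A_i(v)=a_iv$ and $B_i(v)=\varphi^2(b_iv)$. Since $\varphi^2(a^{s^2}h)=a\,\varphi^2(h)$, we obtain a sum of commutators:

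$$T_uT_w=\sum_i(A_iB_i-B_iA_i).$$

Up to additive constants, $A_i$ does not increase pole orders and $B_i$ divides them by at least $s^2\ge4$. We can therefore choose $d\ge s+2\gamma$ so large that, for every $i$, the map $A_i$ sends $R_d$ into $R_{2d}$, while $B_i$ and $A_iB_i$ both send $R_{2d}$ into $R_d$. Then

$$\operatorname{tr}(B_iA_i\mid R_d)=\operatorname{tr}(A_iB_i\mid R_{2d})=\operatorname{tr}(A_iB_i\mid R_d).$$

The first equality is $\operatorname{tr}(BA)=\operatorname{tr}(AB)$ for rectangular matrices, and the second holds because the image lies in $R_d$. Thus $T_uT_w$ has trace zero on $R_d$. By (A.2) it is nilpotent on $R_d/V$, and (A.3) follows.

*Step 3: counting.* The pairing $(A,A')\mapsto\operatorname{tr}(AA')$ on $\operatorname{End}(V)$ is nondegenerate. By Step 1 we may regard $U$ as a subspace of $\operatorname{End}(V)$, and by Step 2 its orthogonal complement contains $U\cap I$. Hence $\dim(U\cap I)\le(\dim V)^2-\dim U$. Using (F1), we get

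$$\begin{aligned}\dim R/I&\ge\dim U-\dim(U\cap I)\ \ge\ 2\dim U-(\dim V)^2\\&\ge2\big(s(s-c-1)+1-\gamma\big)-(s+\gamma+1)^2=s^2-O(s).\end{aligned}$$

The implied constant depends only on $c$ and $\gamma$. Now apply (A.1). □

*Proof of Theorem 3.* For $\gamma=0$ the claim is immediate from (F3), so let $\gamma\ge1$. By Lemma 2 and (F3),

$$\sum_i\alpha_i^{2k}\le Cq^k+1\qquad(k\ge1).$$

By Dirichlet's simultaneous approximation theorem, there are infinitely many $k$ for which every $\alpha_i^{2k}$ has argument in $[-\pi/3,\pi/3]$. For these $k$ the left side is at least $\frac12\sum_i|\alpha_i|^{2k}$. Hence $|\alpha_i|\le\sqrt q$ for all $i$. The relation $\alpha_i\alpha_{\gamma+i}=q$ then forces $|\alpha_i|=\sqrt q$ and $\alpha_{\gamma+i}=\overline{\alpha_i}$.

We finish with Serre's argument. Put $M=\lfloor2\sqrt q\rfloor$ and $\beta_i=\alpha_i+\alpha_{\gamma+i}$ for $1\le i\le\gamma$. Each $M+1+\beta_i$ is real and positive. The polynomial $H(T)=\prod_{i=1}^{\gamma}(T-\beta_i)$ satisfies

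$$T^\gamma H(T+q/T)=\prod_{i=1}^{2\gamma}(T-\alpha_i)\in\mathbb Z[T],$$

and comparing coefficients from the top down shows that $H\in\mathbb Z[T]$. So $\prod_i(M+1+\beta_i)=(-1)^\gamma H(-M-1)$ is a positive integer. The inequality of arithmetic and geometric means gives $\sum_i(M+1+\beta_i)\ge\gamma$. Therefore

$$N_1(\mathcal Y)=q+1-\sum_i\beta_i\le q+1+\gamma M .\qquad\square$$

## Appendix B. Extension Curves

We return to the notation of Theorem 1, and write $F$ for the function field of $\mathcal X$.

**Lemma 3.** *Let $f\in\mathcal L(rP_\infty)$ and $z^p-z=f$. Suppose that $F(z)$ has degree $p$ over $F$ and is the function field of a curve $\mathcal Y$ over $\mathbb F_q$. Then the genus $\gamma$ of $\mathcal Y$ is at most $g_\alpha$.*

*Proof.* Let $E$ be the pull-back of $P_\infty$ to $\mathcal Y$, a divisor of degree $p$. At any pole $P$ of $z$ we have $p\,\nu_P(z)=\nu_P(f)$. Since $f\in\mathcal L(rE)$, it follows that $z^j\in\mathcal L(r_jE)$, where $r_j=\lceil jr/p\rceil$. The powers $1,z,\dots,z^{p-1}$ are independent over $F$, so for every $d$,

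$$\bigoplus_{j=0}^{p-1}z^j\,\mathcal L_{\mathcal X}\big((d-r_j)P_\infty\big)\subseteq\mathcal L_{\mathcal Y}(dE).$$

We have $r_0=0$ and $r_j+r_{p-j}\le r+1$ for $0<j<p$, so $\sum_jr_j\le(p-1)(r+1)/2$. Comparing dimensions by (F1) for large $d$ gives

$$p(d+1-g)-\frac{(p-1)(r+1)}2\le pd+1-\gamma,$$

which is the inequality $\gamma\le g_\alpha$. □

The proof applies whether or not $p$ divides the pole order of $f$.

## Appendix C. Proof of Theorem 1

Let $f\in\mathcal L(G)$ give a nonzero word $\big(\operatorname{Tr}f(P_1),\dots,\operatorname{Tr}f(P_{\widetilde n})\big)$ with exactly $Z$ zero coordinates. We must show that $pZ\le B$. Since $B>0$, we may assume $Z\ge1$.

Choose $i$ with $\operatorname{Tr}f(P_i)\ne0$. A root of $T^p-T-f$ in $F$ would be regular at $P_i$, and its value there would be a root of $T^p-T-f(P_i)$ in $\mathbb F_q$. No such root exists. Hence $T^p-T-f$ is irreducible, and adjoining a root $z$ gives a field $F(z)$ of degree $p$ over $F$.

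Now let $P_i$ be any of the $Z$ points with $\operatorname{Tr}f(P_i)=0$. Expansion in a local parameter at $P_i$ embeds $F$ in $\mathbb F_q((t))$. By Hensel's lemma, the $p$ simple roots of $T^p-T-f(P_i)$ in $\mathbb F_q$ lift to roots of $T^p-T-f$ in $\mathbb F_q[[t]]$. The embedding therefore extends to $F(z)$ in $p$ ways.

Since $\mathbb F_q$ is algebraically closed in $\mathbb F_q((t))$, it is algebraically closed in $F(z)$. So $F(z)$ is the function field of a curve $\mathcal Y$ over $\mathbb F_q$, say of genus $\gamma$. The $p$ embeddings define $p$ rational points of $\mathcal Y$ above $P_i$, which are distinct because $z$ takes different values at them. By Theorem 3 and Lemma 3,

$$pZ\le N_1(\mathcal Y)\le q+1+\gamma\lfloor2\sqrt q\rfloor\le q+1+g_\alpha\lfloor2\sqrt q\rfloor=B .$$

The word therefore has weight $\widetilde n-Z\ge\widetilde n-B/p$. □
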